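# SPARSE SECOND DERIVATIVE SQP SUBPROBLEMS: KKT POINTS ARE CLS-COMPLETE AT TREEWIDTH TWO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential quadratic programming (SQP) methods with exact second derivatives generate nonconvex quadratic subproblems. These are usually made manageable by accepting a local solution and by exploiting sparsity. We show that the two measures together do not remove the worst-case difficulty. Computing an exact Karush–Kuhn–Tucker (KKT) point of a box-constrained quadratic program is CLS-complete even if the Hessian simultaneously has treewidth at most two, bandwidth at most eleven, and at most two negative eigenvalues. The bound on the treewidth is best possible unless CLS = FP. We also construct one fixed stable linear system, with box-constrained controls and fixed indefinite quadratic costs, for which computing an exact KKT point of the finite-horizon control problem is CLS-complete. The only data in that problem are the initial state and the horizon, the latter given in unary.

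**Key words.** sequential quadratic programming, nonconvex quadratic programming, treewidth, banded matrices, optimal control, continuous local search

**AMS subject classifications.** 49N10, 65K05, 68Q17, 90C20, 90C26, 90C55, 90C60

## 1. Introduction.

This paper concerns the cost of computing a KKT point of the problem

$$\text{(BQP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ g^Tx+\tfrac12x^THx\quad\text{subject to}\quad x\in[0,1]^n,$$

where the data are rational and $H$ is symmetric and sparse. The *graph* of $H$ joins $i\ne j$ when $H_{ij}\neq0$. The *treewidth* of $H$ is that of its graph, and the *bandwidth* is the largest $|i-j|$ with $H_{ij}\ne0$. Up to scaling, (BQP) is the subproblem of a second derivative SQP method with an infinity-norm trust region and no general constraints.

The theory of Fletcher's S$\ell_1$QP method [10] uses global minimizers of such subproblems, and global quadratic programming is NP-hard even with one negative eigenvalue [12]. Gould and Robinson [11] avoid this by basing convergence on a convex predictor step. They then allow an optional accelerator step, one version of which is a local solution of a nonconvex inequality-constrained subproblem, and they regard this step as tractable for large problems. We ask whether that view can be justified.

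For unstructured matrices the answer is negative. Ahmadi and Zhang [1] proved that finding a local minimizer over a polytope is NP-hard. Fearnley, Goldberg, Hollender, and Savani [9] proved that finding a KKT point of (BQP) is complete for the class CLS, which equals PPAD ∩ PLS [8]. This remains true with two negative eigenvalues [4], and the case of polynomially bounded coefficients is studied in [6]. An $\epsilon$-approximate KKT point, on the other hand, can be found in time polynomial in $1/\epsilon$ for normalized data [18].

Large subproblems, however, are structured. In optimal control they are banded, so that each factorization takes time linear in the horizon [13], and indefinite Hessians are treated by methods that preserve the band [16]. Bounded treewidth is also a strong restriction in theory. It makes even global minimization over $\{0,1\}^n$ polynomial, and it yields approximation schemes for the continuous problem [2]. Del Pia and Khajavirad [5] recently proved that (BQP) can be solved globally in strongly polynomial time when the graph is a forest, and that global minimization is strongly NP-hard at treewidth two. The latter result does not apply to KKT points, while the reduction in [9] embeds general circuits and gives no bound on the treewidth. To our knowledge, the complexity of finding a KKT point was unknown for every fixed treewidth greater than one.

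We settle this question. Finding a KKT point of (BQP) is CLS-complete even if $H$ has treewidth at most two, bandwidth at most eleven, and at most two negative eigenvalues. The descent-constraint of [11] does not remove the hardness. Nor does fixing the model in advance: we construct fixed matrices $A,B,W,W_f$, with $\|A\|_\infty\le1/4$, for which it is CLS-complete to find a KKT point of

$$\text{(OC)}\qquad\begin{array}{ll}\text{minimize}&\displaystyle\sum_{k=0}^{N-1}\begin{pmatrix}s_k\\u_k\end{pmatrix}^{T}W\begin{pmatrix}s_k\\u_k\end{pmatrix}+s_N^TW_fs_N\\[2mm] \text{subject to}&s_{k+1}=As_k+Bu_k,\quad u_k\in[0,1]^m,\end{array}$$

given $s_0$ and the horizon $N$ in unary. These results concern exact or exponentially accurate solutions, and the instances contain numbers of widely different magnitudes.

Our starting point is the idea, from [9], of enforcing the gates of a piecewise-linear circuit by quadratic penalties, so that the KKT conditions differentiate the circuit. Circuits of constant width, with many bits packed into one real number, were used by Deligkas, Fearnley, and Savani [7] for polymatrix games. There only the values of the circuit matter. Here its derivatives must also be correct, whatever slopes are selected at its breakpoints. In addition, to reach treewidth two we let only two numbers interact at a time, although the input already consists of two numbers. Our main construction meets both requirements. It evaluates a $C^1$ spline with exponentially many pieces, and it returns the exact gradient for every selection of slopes.

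Section 2 converts a restricted type of program into a sparse quadratic program. Section 3 constructs the program for the spline. The hardness results are proved in section 4, and section 5 lists what remains open.

**General notation and consequences.** We write $[t]^+=\max(0,t)$. A number is *dyadic* if it is an integer divided by a power of two. The normal cone of the unit box at $z$ is $\mathcal N(z)$. A point $z$ of the box is an *$\epsilon$-KKT point* of $f$ if $\operatorname{dist}_\infty(-\nabla f(z),\mathcal N(z))\le\epsilon$, and a KKT point if this holds with $\epsilon=0$. FP is the class of search problems solvable in polynomial time.

A *2-tree* is a graph grown from one edge by repeatedly joining a new vertex to both ends of an existing edge. Subgraphs of 2-trees have treewidth at most two. The graphs of treewidth at most one are the forests.

We use two known facts about CLS.

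THEOREM 1.1 ([8, Theorem 4.1] and [9]).

(i) *It is CLS-hard to find an $\epsilon$-KKT point of a function $f$ on $[0,1]^2$, given rationals $\epsilon,L>0$ in binary and arithmetic circuits that evaluate $f$ and $\nabla f$ at rational points in polynomial time. This holds under the promise that $f$ is continuously differentiable with the given gradient and that $f$ and $\nabla f$ are $L$-Lipschitz in the Euclidean norm.*

(ii) *Finding a KKT point of* (BQP) *belongs to CLS.*

We also need a standard rounding property of linear systems.

LEMMA 1.2. *There is a polynomial $\pi$ with the following property. Suppose that $w$ violates each constraint of a rational linear system of encoding length at most $S$ by at most $\delta<2^{-\pi(S)}$. Then the system has a solution $w'$ with $\|w-w'\|_\infty\le2^{\pi(S)}\delta$.*

*Proof.* The least attainable violation is the value of a linear program, and hence a rational of polynomial length. It must therefore be zero. The distance estimate is Hoffman's bound, whose constant has polynomial length. See [14, Chapter 10]. ∎

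## 2. Circuits and quadratic programs.

We first define the derivatives of a circuit, then recover them from KKT conditions, and finally restrict the circuit so that the Hessian is sparse.

### 2.1. Formal gradients.

A *circuit* has inputs $z\in[0,1]^d$, gates $1,\dots,N$, and an output. Gate $k$ has an argument $t_k$, which is a rational affine function of the inputs and the variables of earlier gates. A *linear gate* has one variable $v_k$, and a *kink gate* has two variables $p_k,q_k$. We collect the inputs and gate variables in a vector $w$. The output $O(w)$ is a rational polynomial of degree at most two.

The *execution* at $z$ is the vector $w$ defined by
$$v_k=t_k,\qquad p_k=[t_k]^+,\qquad q_k=[-t_k]^+ .$$
A kink gate is *hit* if $t_k=0$. Numbers $\theta_k\in[0,1]$, one for each kink gate, are *admissible* at $z$ if $\theta_k=1$ when $t_k>0$ and $\theta_k=0$ when $t_k<0$. Given these numbers and a direction $\dot z$, define $\dot w$ successively by
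$$\dot t_k=\nabla t_k^T\dot w,\qquad \dot v_k=\dot t_k,\qquad \dot p_k=\theta_k\dot t_k,\qquad \dot q_k=(\theta_k-1)\dot t_k. \tag{2.1}$$
Then $\dot O=\nabla O(w)^T\dot w$ equals $y^T\dot z$ for a vector $y$ independent of $\dot z$. We call $y$ a *formal gradient* and let $\mathcal D(z)$ be the set of formal gradients over all admissible choices.

Such sets are familiar from nonsmooth automatic differentiation [3]. They depend on the circuit, and they may contain spurious vectors even when the function computed is smooth.

### 2.2. The penalty problem.

Choose rational bounds $U_k>0$, and let $X$ be the box
$$z\in[0,1]^d,\qquad |v_k|\le U_k,\qquad 0\le p_k,q_k\le U_k .$$
Choose also rational weights $\omega_k>0$ and numbers $\kappa_k\in[1,3]$. According to the type of gate $k$, put
$$Q_k=(v_k-t_k)^2\qquad\text{or}\qquad Q_k=(p_k-q_k-t_k)^2+\kappa_kp_kq_k .$$
We consider the problem
$$\underset{w\in X}{\text{minimize}}\ \ E(w)=\sum_{k=1}^N\omega_kQ_k(w)+\omega\,O(w). \tag{2.2}$$
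The next lemma adapts the backpropagation argument of [9]. The freedom in $\kappa_k$ will be used to delete edges from the graph.

LEMMA 2.1. *Suppose that $|t_k|\le U_k/4$ on $X$ for every $k$, and let $\epsilon>0$ be rational. One can compute in polynomial time a number $\bar\omega>0$ such that the following holds for $0<\omega\le\bar\omega$. If $z$ is the input part of a KKT point of* (2.2), *then there are $z'\in[0,1]^d$ and $y\in\mathcal D(z')$ with*
$$\|z-z'\|_\infty\le\epsilon\quad\text{and}\quad\operatorname{dist}_\infty(-y,\mathcal N(z))\le\epsilon. \tag{2.3}$$

*Proof.* Let $C\ge1$ bound all $\|\nabla t_k\|_\infty$, and let $C_O\geq1$ bound $\|\nabla O\|_\infty$ on $X$. For a number $0<\delta<\min_kU_k/2$ to be fixed below, put
$$\bar\omega=\frac{\delta\min_k\omega_k}{C_O(1+C)^N}.$$
Let $w$ be a KKT point. Define $\rho_k=2(t_k-v_k)$ or $\rho_k=2(t_k-p_k+q_k)$, and
$$\mu_k=\omega_k\rho_k/\omega,\qquad\lambda=\nabla O(w)+\sum_k\mu_k\nabla t_k. \tag{2.4}$$
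Then $\nabla_zE=\omega\lambda_z$, so that $-\lambda_z\in\mathcal N(z)$. For the variables of gate $k$, dropping the index and writing $a=\omega\lambda/\omega_k$, we have
$$\frac{\partial_vE}{\omega_k}=-\rho+a_v,\qquad\frac{\partial_pE}{\omega_k}=-\rho+\kappa q+a_p,\qquad\frac{\partial_qE}{\omega_k}=\rho+\kappa p+a_q. \tag{2.5}$$

We show by backward induction that $|\mu_k|\le C_O(1+C)^{N-k}$. Only the arguments of later gates involve the variables of gate $k$. By (2.4) and the induction hypothesis, the components of $\lambda$ for gate $k$ are therefore bounded by $C_O(1+C)^{N-k}$, and those of $a$ by $\delta$.

If $p=U$, the middle expression in (2.5) is
$$2p+(\kappa-2)q-2t+a_p\ge U/2-\delta>0,$$
contrary to the KKT conditions. Similarly $q<U$ and $|v|<U$. Thus $\rho=a_v$ at a linear gate. At a kink gate there are four cases.

*Case 1.* $p>0=q$. Then $\rho=a_p$, and we set $\theta=1$.

*Case 2.* $q>0=p$. Then $\rho=-a_q$, and we set $\theta=0$.

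*Case 3.* $p=q=0$. Then $-a_q\le\rho\le a_p$.

*Case 4.* $p,q>0$. Then $\rho=a_p+\kappa q=-a_q-\kappa p$. Hence $a_p<\rho<-a_q$ and $p+q\le2\delta$.

In Cases 3 and 4 choose $\theta\in[0,1]$ with $\rho=\theta a_p-(1-\theta)a_q$. At every gate we now have $|\rho_k|\le\delta$ and
$$\mu_k=\lambda_{v_k}\qquad\text{or}\qquad\mu_k=\theta_k\lambda_{p_k}-(1-\theta_k)\lambda_{q_k}. \tag{2.6}$$
This completes the induction.

Define $\dot w$ by (2.1) with these $\theta_k$. By (2.6), gate $k$ contributes $\mu_k\dot t_k$ to $\lambda^T\dot w$. Multiplying (2.4) by $\dot w$ and cancelling these terms gives
$$\lambda_z^T\dot z=\nabla O(w)^T\dot w. \tag{2.7}$$

Now consider the linear system in $w'$ consisting of
$$z'\in[0,1]^d,\qquad v_k'=t_k(w'),\qquad p_k'-q_k'=t_k(w'),\qquad p_k',q_k'\ge0,$$
together with $q_k'=0$ in Case 1, $p_k'=0$ in Case 2, and $p_k'=q_k'=0$ in Cases 3 and 4. Its length has a polynomial bound independent of $\delta$, and $w$ violates it by at most $2\delta$. For small $\delta$, Lemma 1.2 gives a solution with $\|w-w'\|_\infty\le2^{\mathrm{poly}}\delta$. This solution is the execution at $z'$, and our $\theta_k$ are admissible there.

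Let $y\in\mathcal D(z')$ be the corresponding formal gradient. By (2.7),
$$(y-\lambda_z)^T\dot z=(\nabla O(w')-\nabla O(w))^T\dot w .$$
Since $\|\dot w\|_1\le2^{\mathrm{poly}}\|\dot z\|_1$, we obtain $\|y-\lambda_z\|_\infty\le2^{\mathrm{poly}}\delta$. A choice of $\delta$ of polynomial length now gives (2.3). ∎

### 2.3. Pair programs and sparsity.

A *pair program* has eight real registers, arranged in four pairs. Initially each pair contains $z\in[0,1]^2$ and the output is zero. The program is a list of instructions of the following types, with dyadic coefficients.

(a) Replace a register by an affine function of the two registers in its pair.

(b) Replace a register $r$ by $\gamma+\alpha[r-r_0]^+-\beta[r_0-r]^+$, that is, by a continuous piecewise-linear function of $r$ with one breakpoint.

(c) Copy pair $j$ into pair $j+1$.

(d) Add a multiple of the square of a register to the output.

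We regard the program as a circuit in which each register is held by a variable. Instruction (a) creates a linear gate. Instruction (b) creates a kink gate with argument $r-r_0$, followed by a linear gate with argument $\gamma+\alpha p-\beta q$. In both cases the variable of the linear gate then holds the register. Instructions (c) and (d) create no gates.

LEMMA 2.2. *Given a pair program and a rational $\epsilon>0$, one can construct in polynomial time an instance of* (BQP) *whose Hessian has treewidth at most two, bandwidth at most eleven, and at most two negative eigenvalues. The first two components $z$ of each of its KKT points satisfy* (2.3) *for some $z'\in[0,1]^2$ and $y\in\mathcal D(z')$.*

*Proof.* At the start and after each instruction, insert a *refresh* consisting of the eight instructions $r\leftarrow r$, in the order of the registers. This does not change $\mathcal D$.

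Choose the $U_k$ successively so that $|t_k|\le U_k/4$ on $X$; they have polynomial length. With $C$ as in the previous proof, put $\nu=(16N^2C^2)^{-2}$ and $\omega_k=\nu^k$. For the kink gate of an instruction (b), put
$$\kappa_k=2+2\nu\alpha\beta\in[1,3]. \tag{2.8}$$
Take $\omega\le\bar\omega$ with $\omega\|\nabla^2O\|_2\le\nu^N/4$. Lemma 2.1 then gives (2.3). Shifting and scaling the gate variables turns $X$ into the unit box without changing the graph or the inertia. It remains to examine $\nabla^2E$, in which $O$ contributes only to the diagonal.

*Treewidth.* The product $p_kq_k$ occurs only in $Q_k$ and $Q_{k+1}$. Its total coefficient is $\nu^k(\kappa_k-2-2\nu\alpha\beta)$, which vanishes by (2.8).

We grow a 2-tree from the edge $z_1z_2$, keeping the two variables of each pair adjacent. For (a), join the new variable $v$ to both variables of the pair. For (b), do the same, and then join each of $p$ and $q$ to both ends of the edge $rv$. Instructions (c) and (d) need nothing. As $p$ and $q$ are not coupled, this 2-tree contains the graph of $\nabla^2E$.

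*Bandwidth.* Order the variables as they are created. The inputs and the first refresh occupy ten consecutive positions. After a refresh, we may number positions so that register $i$ is held at position $i$. The next instruction creates $j\le3$ variables and involves only positions $1,\dots,11$.

The following refresh puts register $i$ at position $8+j+i$. It couples this position to position $i$, to a newly created variable, or, after a copy (when $j=0$), to position $i-2$. No distance exceeds eleven.

*Inertia.* Delete the rows and columns of $z$, and divide those of gate $k$ by $\nu^{k/2}$. The term $Q_k$ contributes the block $2$ or $\left(\begin{smallmatrix}2&\kappa_k-2\\ \kappa_k-2&2\end{smallmatrix}\right)$ on its own variables. These blocks have eigenvalues at least one.

Every other contribution of $Q_k$ involves an earlier gate and has magnitude at most $2C^2\sqrt\nu$. Together these form a matrix of norm at most $2N\cdot2NC^2\sqrt\nu=1/4$. The output contributes norm at most $1/4$. The submatrix is therefore positive definite, and by interlacing $\nabla^2E$ has at most two negative eigenvalues. ∎

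## 3. The program.

Throughout this section $f$ and $L$ are as in Theorem 1.1, and $M=2^b$ with $b\ge1$. We construct a pair program all of whose formal gradients are within $36L/M$ of $\nabla f$.

### 3.1. The spline.

Let $\psi(x)$ be half the area of the intersection of the square $x+[-\frac12,\frac12]^2$ with the diamond $\{x':\|x'\|_1\le1\}$. This is the Zwart–Powell element [19]. It is even in each variable, vanishes outside $(-\frac32,\frac32)^2$, and is $\frac12$-Lipschitz in each variable.

Write $\langle t\rangle=\max(-1,\min(1,t))$ and
$$G(X,Y)=XY-\tfrac12\sum_{\alpha,\beta=\pm1}\alpha\beta\,\big([\alpha X+\beta Y-1]^+\big)^2 .$$
Then $\partial_XG=Y-\sum\beta[\alpha X+\beta Y-1]^+$. By this formula and symmetry, on $[-1,1]^2$,
$$\partial_XG=0\ \text{ if }|X|=1,\qquad\partial_YG=0\ \text{ if }|Y|=1. \tag{3.1}$$
Hence $G(\langle x_1\rangle,\langle x_2\rangle)$ has a Lipschitz gradient. Its mixed second derivative is almost everywhere the indicator of the diamond. Integration over the square gives
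$$\psi(x)=\tfrac12\sum_{\alpha,\beta=\pm1}\alpha\beta\,G\big(\langle x_1+\tfrac\alpha2\rangle,\langle x_2+\tfrac\beta2\rangle\big). \tag{3.2}$$
In particular, $\psi$ is continuously differentiable.

For $v\in V=\{-4,\dots,4M-5\}^2$, let $\bar v$ be the projection of $v/M$ onto $[0,1]^2$. Let $a_v$ be the number $f(\bar v)+\nabla f(\bar v)^T(v/M-\bar v)$, rounded in a common fixed-point binary format with error at most $L/M^2$. Define
$$F(z)=\sum_{v\in V}a_v\,\psi(Mz-v). \tag{3.3}$$

LEMMA 3.1. *For all $z\in[0,1]^2$, $\ \|\nabla F(z)-\nabla f(z)\|_\infty\le36L/M$.*

*Proof.* Let $Z=Z_1(1,1)+Z_2(1,-1)$, where $Z_1,Z_2$ are independent and uniform on $[-\frac12,\frac12]$. Then $Z$ is uniform on the diamond, and $\psi(x-v)$ is the probability that $x+Z$ rounds to $v$. The integer nearest to $t+Z_1$ has mean $t$. Consequently
$$\sum_{v\in\mathbb Z^2}\psi(x-v)=1,\qquad\sum_{v\in\mathbb Z^2}v\,\psi(x-v)=x,$$
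so the translates of $\psi$ reproduce affine functions.

Fix $z$. At most nine lattice points satisfy $\|Mz-v\|_\infty<\frac32$, and they all belong to $V$. For each of them, $\|\bar v-z\|_2^2$ and $\|v/M-\bar v\|_2^2$ are at most $9/(2M^2)$. The Lipschitz continuity of $\nabla f$ gives
$$|a_v-f(z)-\nabla f(z)^T(v/M-z)|\le\big(\tfrac94+\tfrac92+1\big)L/M^2\le8L/M^2 .$$
Each partial derivative of $\psi(Mz-v)$ is bounded by $M/2$. Summing the nine errors proves the result. ∎

### 3.2. Evaluating one element.

Put $\chi(\xi,\eta)=\psi(4\xi-2,4\eta-2)$. This function and its gradient vanish outside $(\frac18,\frac78)^2$, and it is invariant under $\xi\mapsto1-\xi$ and under $\eta\mapsto1-\eta$.

LEMMA 3.2. *Suppose that pair 2 contains $(r_1,r_2)$, and let $c$ be dyadic. A fixed number of instructions add $c\,\chi(r_1,r_2)$ to the output and leave pairs 1 and 2 unchanged. For every admissible choice of slopes, their contribution to $\dot O$ is $c\,\nabla\chi(r_1,r_2)^T(\dot r_1,\dot r_2)$.*

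*Proof.* Treat the four terms of (3.2) in turn. Copy pair 2 into pair 3 and form the two clamped arguments $X,Y$ there. Each needs one instruction (a) and two instructions (b).

Since $4XY=(X+Y)^2-(X-Y)^2$, the function $G$ is a combination of six squares. For each square, copy pair 3 into pair 4, form the affine argument, take its positive part if required, and use (d).

The formal derivative of $([t]^+)^2$ is $2[t]^+\dot t$ for every admissible slope. The six squares therefore contribute the appropriate multiple of $\partial_XG\,\dot X+\partial_YG\,\dot Y$. If $|X|<1$, its clamp is not hit and has slope one. If $|X|=1$, the value of $\dot X$ is immaterial by (3.1). The same holds for $Y$, so each term of (3.2) contributes its true differential. ∎

### 3.3. Reading the index of a cell.

The next two subsections use a single pair, whose registers we call $r$ and $\ell$. The four instructions
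$$\ell\leftarrow\ell-cr,\qquad r\leftarrow r+[r-r_0]^+,\qquad\ell\leftarrow\ell+cr,\qquad r\leftarrow r-\tfrac12[r-r_0]^+ \tag{3.4}$$
add $c[r-r_0]^+$ to $\ell$ and restore $r$. They hit a kink only if $r=r_0$.

Call a number *clear* if its distance from $\mathbb Z$ exceeds $\frac18$, and put $\tau(r)=\operatorname{dist}(r,2\mathbb Z)$. Then $r$ is clear if and only if $\tau(r)\in(\frac18,\frac78)$.

Given $r\in[0,2^e]$ and nonnegative integer weights $c_0,\dots,c_{e-1}$, to *split $r$ into $\ell$* means to perform, for $k=e-1,\dots,0$,
$$\ell\leftarrow\ell+8c_k\Big([r-2^k+\tfrac1{16}]^+-[r-2^k-\tfrac1{16}]^+\Big),\qquad r\leftarrow\min(r,2^{k+1}-r). \tag{3.5}$$
The first assignment is implemented by two uses of (3.4).

LEMMA 3.3. *Splitting replaces $(r,\ell)$ by $(\tau(r),\ \ell+\sum_kc_k\gamma_k)$ with $\gamma_k\in[0,1]$. If $r$ is clear, no kink is hit, and the $\gamma_k$ are the binary digits of $\Gamma(\lfloor r\rfloor)$. Here $\Gamma$ is a permutation of $\{0,\dots,2^e-1\}$ that can be inverted in polynomial time.*

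*Proof.* Step $k$ folds $[0,2^{k+1}]$ onto $[0,2^k]$ and preserves the distances from $\mathbb Z$ and from $2\mathbb Z$. This gives the first assertion. A clear value stays clear, so it avoids all breakpoints, and $\gamma_k$ records whether it was reflected at step $k$. These bits depend only on $\lfloor r\rfloor$, which is recovered by undoing the reflections. (The map $\Gamma$ is the reflected Gray code.) ∎

### 3.4. A Boolean circuit in one register.

Consider a Boolean circuit of NAND gates $1,\dots,J$ in topological order, the last giving the result. Assign the place values $P_j=4^{J+1-j}$ and $2P_j$ to the two input slots of gate $j$, and the place value $2$ to the result. The *weight* of an input bit or of a gate is the sum of the place values that it feeds.

LEMMA 3.4. *There is a sequence of $O(J)$ instructions on the single register $\ell$ with the following property. If initially $\ell=\xi+\sum_kc_k\gamma_k$, where $\xi\in[0,1]$ and the $\gamma_k$ are input bits with weights $c_k$, then no kink is hit and finally $\ell=\xi+2\cdot(\text{result})$.*

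*Proof.* We process the gates in order. Before gate $j$, the register will equal $\xi$ plus the place values of the unprocessed slots that have so far received a one. Each slot has only one source, so no carries occur.

Write $P=P_j$. The places below $P$ sum to $P-2$. Hence $\ell$ lies in the interior of
$$I_d=[dP-\tfrac14,\ (d+1)P-\tfrac34],$$
where $d\in\{0,1,2,3\}$ encodes the two inputs of the gate. Let $C_j\le P-2$ be the weight of the gate and $o_d\in\{0,1\}$ its value. We must apply the translation $\ell\mapsto\ell-dP+o_dC_j$ on $I_d$.

First apply an increasing piecewise-linear bijection $\Theta$ of $\mathbb R$ such that
$$\Theta(\ell)=\ell-dP+o_dC_j+1+4dP\quad\text{on }I_d .$$
Since $\Theta(I_d)\subset4dP+(0,2P)$, the images are disjoint and correctly ordered. Each of the three gaps has length $\frac12$. It can be mapped onto the corresponding image gap with at most two slopes, which are consecutive powers of two, and a dyadic breakpoint. Use slope one on the two unbounded pieces.

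Thus $\Theta$ has at most nine breakpoints. Let $\varphi$ be the map with one breakpoint that agrees with $\Theta$ near one of them. Then $\Theta\circ\varphi^{-1}$ has one breakpoint fewer, and it still has dyadic data and slopes that are powers of two. By induction, $\Theta$ is a composition of at most nine instructions (b), which are hit only at breakpoints of $\Theta$.

Next apply $\ell\leftarrow\min(\ell,2t-\ell)$ for $t=8P,4P,2P$. These folds produce $\operatorname{dist}(\ell,4P\mathbb Z)=\ell-4dP$. None is hit, because $\ell\notin2P\mathbb Z$. Subtracting one completes the translation. ∎

### 3.5. The complete program.

Write the coefficients in two's complement form as $a_v=\sum_l\pi_la_{v,l}$. Here $a_{v,l}\in\{0,1\}$, each $\pi_l$ is a signed power of two, and there are polynomially many $l$.

Every $v\in V$ has a unique representation $v=c+4(i-1,j-1)$ with $c\in\{0,1,2,3\}^2$ and $0\le i,j<M$. For fixed $c$, put
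$$\xi=(Mz_1-c_1+6)/4,\qquad\eta=(Mz_2-c_2+6)/4. \tag{3.6}$$
Then $\xi,\eta\in[0,M]$ and $\psi(Mz-v)=\chi(\xi-i,\eta-j)$. Hence
$$F=\sum_{l,c}\pi_lF_{l,c},\qquad F_{l,c}=\sum_{i,j}a_{v,l}\,\chi(\xi-i,\eta-j). \tag{3.7}$$

For each $(l,c)$, construct a NAND circuit that takes the $2b$ binary digits of $\Gamma(j+M\Gamma(i))$ and returns $1-a_{v,l}$. Such a circuit can be built in polynomial time, since $\Gamma$ can be inverted and $a_v$ evaluated in polynomial time.

**ALGORITHM 3.1. A pair program for $F$.**

For each $l$ and each $c$, perform the following steps.

1. Copy pair 1 into pair 2 and form $(\xi,\eta)$ by (3.6).
2. Split the first register into the second, using $b$ digits and the weights $M2^k$. Denote the new contents by $(\tau(\xi),\zeta)$.
3. Split the second register into the first, using $2b$ digits and the input weights of the NAND circuit.
4. Apply the instructions of Lemma 3.4 to the first register. Denote the contents of the pair by $(r_1,r_2)$.
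5. Add $\pi_l\,\chi(r_1,r_2)$ to the output as in Lemma 3.2.

LEMMA 3.5. *Algorithm 3.1 can be constructed in time polynomial in $b$ and the size of the instance. It satisfies $\mathcal D(z)=\{\nabla F(z)\}$ for every $z\in[0,1]^2$.*

*Proof.* The bound on the time follows from the preceding constructions. Pair 1 is never altered. Fix $(l,c)$ and any admissible slopes. By Lemma 3.3, $\zeta\in[0,M^2]$, so step 3 applies and $r_2=\tau(\zeta)$. In view of (3.7) and Lemma 3.2, it suffices to show that
$$\nabla\chi(r_1,r_2)^T(\dot r_1,\dot r_2)=\nabla F_{l,c}(z)^T\dot z. \tag{3.8}$$

*Case 1. Both $\xi$ and $\eta$ are clear.* Put $i=\lfloor\xi\rfloor$ and $j=\lfloor\eta\rfloor$. Then $\zeta=\eta+M\Gamma(i)$ is clear, and $\tau(\zeta)=\tau(\eta)$ because $M$ is even. By Lemmas 3.3 and 3.4, no kink is hit in steps 1–4, and
$$(r_1,r_2)=\big(\tau(\xi)+2(1-a_{v,l}),\ \tau(\eta)\big)$$
near $z$. Thus $\dot r_1$ and $\dot r_2$ are true derivatives. The symmetry and support of $\chi$ give $\chi(r_1,r_2)=a_{v,l}\chi(\xi-i,\eta-j)=F_{l,c}$ near $z$, and (3.8) follows.

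*Case 2. At least one of $\xi,\eta$ is not clear.* The right-hand side of (3.8) is zero, so it is enough to show that $\nabla\chi(r_1,r_2)=0$.

If $\zeta$ is not clear, then $r_2\notin(\frac18,\frac78)$, as required. Suppose that $\zeta$ is clear. Then $\xi$ is not clear, for otherwise $\zeta-\eta$ would be an integer and we would be in Case 1. Step 3 produces genuine bits, so Lemma 3.4 gives $r_1\in\{\tau(\xi),\tau(\xi)+2\}$. Neither value lies in $(\frac18,\frac78)$. ∎

## 4. Hardness.

We now combine the two constructions.

THEOREM 4.1. *Finding a KKT point of* (BQP) *is CLS-complete, even if $H$ simultaneously has treewidth at most two, bandwidth at most eleven, and at most two negative eigenvalues.*

*Proof.* Membership is Theorem 1.1(ii). For hardness, take an instance $(f,L,\epsilon)$ from Theorem 1.1(i), and let $M\ge2$ be the least power of two with $M\ge144L/\epsilon$. Apply Lemma 2.2 to Algorithm 3.1 with the tolerance $\epsilon'=\epsilon/(4+8L)$. This takes polynomial time and gives an instance of the required form.

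Let $z$ consist of the first two components of a KKT point. By Lemmas 2.2 and 3.5, there is $z'\in[0,1]^2$ such that $\|z-z'\|_\infty\le\epsilon'$ and $\operatorname{dist}_\infty(-\nabla F(z'),\mathcal N(z))\le\epsilon'$. Lemma 3.1 and the Lipschitz continuity of $\nabla f$ yield
$$\operatorname{dist}_\infty(-\nabla f(z),\mathcal N(z))\le\epsilon'+36L/M+2L\epsilon'\le\epsilon/2. \tag{4.1}$$
Thus $z$ solves the given instance. ∎

For treewidth at most one, even a global minimizer can be found in polynomial time [5]. Unless CLS = FP, therefore, KKT points for treewidth at most $k$ can be found in polynomial time if and only if $k\le1$.

Under the same assumption, no method finds $\epsilon$-KKT points of the instances in Theorem 4.1 in time polynomial in their size and $\log(1/\epsilon)$. Indeed, once the active bounds of such a point are fixed, the KKT conditions form a linear system that it violates by at most $\epsilon$. For exponentially small $\epsilon$ this system is feasible by Lemma 1.2, and linear programming gives an exact KKT point.

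When there are no general constraints, the accelerator subproblem (EIQP) of [11] takes the form
$$\underset{s}{\text{minimize}}\ \ g^Ts+\tfrac12s^THs\quad\text{subject to}\quad g^Ts\le0,\quad\|s\|_\infty\le\Delta. \tag{4.2}$$

COROLLARY 4.2. *Finding a KKT point of* (4.2), *and hence finding a local minimizer, is CLS-hard under the restrictions on $H$ in Theorem 4.1.*

*Proof.* Rescale an instance from Theorem 4.1 to $[-1,1]^n$, and let $\bar g$ be its linear term. Append a variable $s_0$ with a zero row in the Hessian and linear coefficient $-K$, where $K=1+\|\bar g\|_1$. Take $\Delta=1$.

Let $\mu\ge0$ be the multiplier of the descent-constraint at a KKT point. Apart from the bound multipliers, the derivative of the Lagrangian in $s_0$ is $-K(1+\mu)<0$. Hence $s_0=1$ and $g^Ts\le-1$. It follows that $\mu=0$, and the remaining variables form a KKT point of the original instance. ∎

For the control problem we need a program whose output is linear. We use Yarotsky's approximation of a square [17] and check its formal derivatives. Let $T(x)=2x-4[x-\frac12]^+$, and define $S_0=0$ and
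$$S_j(x)=\tfrac14\big(T(x)+S_{j-1}(T(x))\big),$$
where $T(x)$ is computed once. Then $S_j=\sum_{i=1}^j4^{-i}T^i$, with $T^i$ the $i$th iterate, so $S_j$ can be evaluated with a fixed number of registers.

LEMMA 4.3. *Every formal derivative of $S_j$ at $x\in[0,1]$ is within $2^{-j}$ of $1-2x$.*

*Proof.* This is clear for $j=0$. For $j\geq1$, a formal derivative has the form $\vartheta(1+y)/4$, where $\vartheta\in[-2,2]$ is an admissible slope of $T$ at $x$. By induction, $y$ is within $2^{1-j}$ of $1-2T(x)$. It remains to note that $\vartheta(2-2T(x))/4=1-2x$. For $x\ne\frac12$ this follows by substitution, and for $x=\frac12$ both sides vanish. ∎

THEOREM 4.4. *There are fixed rational matrices $A,B,W,W_f$, with $\|A\|_\infty\le1/4$, such that finding a KKT point of* (OC), *given a rational $s_0$ and the horizon $N$ in unary, is CLS-complete.*

*Proof.* Eliminating the states turns (OC) into an instance of (BQP) of polynomial size with the same KKT controls. This proves membership. For hardness, take $(f,L,\epsilon)$, $M$, and $\epsilon'$ as in the proof of Theorem 4.1. We proceed in four steps.

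*Step 1. A linear output.* Choose a power of two $R$, of polynomial length, that bounds all register values in Algorithm 3.1 and all their formal partial derivatives. Replace each instruction that adds $cr^2$ to the output by instructions that add
$$cR^2\Big(1-4S_j\big(\tfrac{r+R}{2R}\big)\Big)$$
to a new register, the *accumulator*. By Lemma 4.3, each replacement changes a formal gradient by at most $2|c|R^22^{-j}$ in the infinity norm. For a polynomially large $j$, all formal gradients of the final accumulator are thus within $\epsilon/4$ of $\nabla F$.

Write each instruction (b) as $\gamma+\beta(r-r_0)+(\alpha-\beta)[r-r_0]^+$, which has the same admissible slopes. The program now uses a fixed number of registers, dyadic affine assignments, and positive parts.

*Step 2. A finite instruction set.* Store every quantity multiplied by a small power of two $h\le\frac14$, and keep $h$ in a further register to supply constants. Allow only the instructions
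$$r_i\leftarrow r_i+\phi,\qquad\phi\in\big\{r_j,\ -r_j,\ -r_j/2,\ [r_j]^+,\ z_1/4,\ z_2/4\big\}, \tag{4.3}$$
where $i=j$ is permitted. These include clearing, doubling, halving, addition, and subtraction. With a fixed number of scratch registers, a dyadic affine assignment therefore takes polynomially many of them.

All registers other than the one holding $h$ start at zero. The program first loads $z_1/4$ and $z_2/4$, halves them down to $hz_1$ and $hz_2$, and never reads $z$ again. For an $h$ of polynomial length, all registers remain in $[-\frac12,\frac12]$. The list (4.3) does not depend on the instance.

*Step 3. One fixed map.* We store the program as a base-four expansion, following the stack encoding of [15]. The state consists of the registers and three further components $\sigma$, $K$, and $\Omega$. Define $\Phi(s,z)$ as follows. Replace each $z_i$ by $z_i-[z_i-2K]^+$. Then, for every instruction of (4.3) in a fixed order, compute
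$$\beta=[4\sigma-K]^+-[4\sigma-2K]^+,\qquad\sigma\leftarrow4\sigma-2\beta,\qquad r_i\leftarrow r_i+[\phi+2\beta-K]^+-\beta. \tag{4.4}$$
The components $K$ and $\Omega$ are unchanged, and $\Omega$ is never read.

Let $K=1$ and $\sigma=\sum_{l\ge1}2\beta_l4^{-l}$ for a finite sequence of bits $\beta_l$. Then $4\sigma\in2\beta_1+[0,\frac23]$, so (4.4) sets $\beta=\beta_1$ and removes that bit from $\sigma$. For any $z\ge0$ we have $|\phi|\le\frac12$. The last gate in (4.4) is therefore not hit, and it executes the instruction if $\beta=1$ and skips it if $\beta=0$. Since $\dot\beta=0$, the same is true of the formal derivatives.

Choose the bits so that the first application of $\Phi$ performs the two loads and each later application performs one further instruction. Then polynomially many applications, say $N$, carry out the program. Inputs supplied after the first application affect neither the registers nor their formal derivatives.

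*Step 4. The control problem.* The map $\Phi$ is positively homogeneous. It uses a fixed number $J$ of kink gates, and their arguments and the result are linear in $s$, $z$, and the gate variables. Multiply the argument and variables of gate $j$ by $\gamma^j$, and the result by $\varrho=\gamma^{J+1}$. Every coefficient then acquires a positive power of $\gamma$. Fix a rational $\gamma\in(0,1)$ so small that each argument and each component of the result has coefficients of total magnitude at most $\frac14$.

Let the control $u=(z,p,q)\in[0,1]^{2+2J}$ consist of the inputs and the scaled gate variables. Let $As+Bu$ be the scaled result, so that $\|A\|_\infty\le\frac14$. Take
$$\sum_{j=1}^J\big((p_j-q_j-t_j)^2+2p_jq_j\big)$$
as the stage cost. Take the product of the $\Omega$-component and the accumulator as the terminal cost. This defines $A,B,W,W_f$ independently of the instance.

Let $s_0$ be the initial state described above, with $0<\Omega\le1$. Then $\|s_0\|_\infty\le1$. For all feasible controls, induction gives $\|s_k\|_\infty\le1$ and $|t_j|\le\frac14$ at every stage.

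After elimination of the states, the stages form one circuit whose inputs are $z^{(0)},\dots,z^{(N-1)}$. Its execution satisfies $s_k=\varrho^k\hat s_k$, where $\hat s_{k+1}=\Phi(\hat s_k,\varrho^{-k}z^{(k)})$. Let its output $O$ be the accumulator of $s_N$ divided by $h\varrho^N$. By Steps 1–3, the $z^{(0)}$-part of every formal gradient of $O$ is within $\epsilon/4$ of $\nabla F(z^{(0)})$.

Problem (OC) is now problem (2.2) with
$$U_k=\omega_k=1,\qquad\kappa_k=2,\qquad\omega=\Omega h\varrho^{2N}.$$
The circuit does not depend on $\Omega$. We may therefore compute $\bar\omega$ from Lemma 2.1 for the tolerance $\epsilon'$ and then put $\Omega=\min(1,\bar\omega)$. Since the normal cone of a box is a product, (2.3) holds for the $z^{(0)}$-components of any KKT point. The estimate (4.1), with the additional error $\epsilon/4$, shows that $z^{(0)}$ is an $\epsilon$-KKT point of $f$. ∎

## 5. Conclusions and future work.

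Sparsity makes the linear algebra of a second derivative SQP method cheap. Unless CLS = FP, it does not make accurate local solution of the nonconvex subproblem polynomial. For box constraints the difficulty begins at treewidth two. It is also present in one fixed time-invariant control problem, where any amount of work on the model matrices could be done in advance.

These results support a design choice in [11], namely that convergence rests on the convex predictor and that the accelerator step is optional. Unless CLS = FP, a method that promises polynomial work per iteration on sparse problems must be able to stop short of an exact local solution of the inequality-constrained subproblem.

Our bound on the bandwidth is not claimed to be sharp. Tridiagonal problems are polynomial [5], and we leave bandwidths two to ten open. We have also made no attempt to minimize the dimensions in Theorem 4.4, and the least number of states for which it holds remains to be determined.
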